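# A Short Proof of the Xu–Shang Identifiability Theorem for Restricted Latent Class Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a restricted latent class model, a binary $Q$-matrix lists the attributes that each item requires, and an item has its highest success probability exactly at the attribute profiles that meet its requirements. Xu and Shang (2018) proved that the $Q$-matrix and the model parameters are identifiable if all class proportions are positive, $Q$ contains two identity submatrices, and the remaining items separate every two distinct comparable profiles. We give a short, self-contained proof of this theorem under the same assumptions. It uses one change of basis and a comparison of zero patterns, with no induction and no tensor uniqueness theorem. The proof also shows that, under these assumptions, the model is unique up to class labels among all latent class models with the same number of classes, restricted or not.

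**Keywords:** Antichain; cognitive diagnosis; identifiability; $Q$-matrix; restricted latent class models.

## 1 Introduction

**Latent class models for cognitive diagnosis.** A diagnostic test uses $J$ binary responses to infer which of $K$ binary attributes a subject has. The $2^K$ possible attribute profiles are the latent classes, and a $J\times K$ binary matrix $Q$ records which attributes each item requires. This matrix gives the classes their meaning. Since it is often unknown or in doubt, one needs conditions under which the response distribution determines it.

**The identifiability problem and earlier work.** For a known $Q$-matrix, Xu (2017) identified the model parameters by a five-step argument that starts at the empty profile and proceeds by induction on the number of attributes present. Xu and Shang (2018) allowed $Q$ to be unknown. Their Theorem 1 identifies $Q$ under conditions C1 and C2 of Section 3, and they obtain the parameters by combining it with Xu's theorem. Gu and Xu (2019, 2020) extended conditions of this type to populations in which some profiles are absent. Sharper conditions are available for particular families, such as the DINA model (Gu and Xu, 2021) and Boolean factor models (Lin and Xu, 2026).

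A second line of work follows Allman, Matias, and Rhodes (2009) in applying the uniqueness theorem of Kruskal (1977). Examples are Fang, Liu, and Ying (2019), Chen, Culpepper, and Liang (2020), and Culpepper (2023). These arguments are short once Kruskal's theorem is granted. However, they need three groups of items that each separate *all* pairs of profiles, whereas C2 concerns only *comparable* pairs. More recently, Gu (2025) recovered $Q$ from the ranks of tensor unfoldings, for models in which each attribute has two single-attribute items and each item depends only on its required attributes. Xu and Shang require neither property of the competing model. Remarks 2 and 3 explain why these results do not yield their theorem.

**Contributions.** We prove the theorem of Xu and Shang at full strength, together with the identifiability of the parameters, by one argument. The two identity submatrices give an invertible moment matrix. From it we find that each class of a competing model is a linear combination of true classes that agree on all remaining items. By C2, no two of these true classes are comparable. The key observation is that, after suitable centering, the moment vector of any single class has a support with a least element. A combination of two or more pairwise incomparable true classes has no such least element. Each competing class is therefore a true class, and a count then identifies $Q$.

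The argument treats all profiles at once and involves no case analysis of the competing $Q$-matrix, which enters only in the final count. Its matrix ingredients are classical and are credited in Remark 4.

Section 2 describes the models, Section 3 states the results, and Section 4 discusses the assumptions. The Appendix contains the complete proofs.

## 2 Restricted latent class models and the $Q$-matrix

A subject has profile $\alpha\in\{0,1\}^K$ with probability $p_\alpha$. Given $\alpha$, the responses $R_1,\dots,R_J$ are independent Bernoulli variables with success probabilities $\theta_{j,\alpha}$. With $\Theta=(\theta_{j,\alpha})$ and $\mathbf p=(p_\alpha)$, the response distribution is

$$
\mathrm P(\mathbf R=\mathbf r)=\sum_{\alpha\in\{0,1\}^K}p_\alpha\prod_{j=1}^J\theta_{j,\alpha}^{\,r_j}(1-\theta_{j,\alpha})^{1-r_j},\qquad \mathbf r\in\{0,1\}^J. \tag{1}
$$

We denote it by $\mathbb P(\Theta,\mathbf p)$.

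Write $\alpha\succeq\alpha'$, or $\alpha'\preceq\alpha$, if $\alpha_k\ge\alpha'_k$ for all $k$. Two profiles are *comparable* if one is $\succeq$ the other. An *antichain* is a set in which no two distinct profiles are comparable. We write $|\alpha|=\sum_k\alpha_k$, and use $\mathbf 0$, $\mathbf 1$ and $\mathbf e_k$ for the zero vector, the all-one vector and the $k$th unit vector.

Let $q_j=(q_{j1},\dots,q_{jK})$ be the $j$th row of $Q$. The model $(Q,\Theta,\mathbf p)$ is *restricted* if for each item $j$ there is a number $c_j$ such that

$$
\theta_{j,\alpha}=c_j\ \text{ if }\alpha\succeq q_j,\qquad\quad \theta_{j,\mathbf 0}\le\theta_{j,\alpha}<c_j\ \text{ if }\alpha\not\succeq q_j. \tag{2}
$$

This is constraint (2) of Xu and Shang (2018). When $\alpha\not\succeq q_j$, it allows $\theta_{j,\alpha}$ to depend on attributes that item $j$ does not require. We keep this generality. Different items may also have different forms, such as the following two.

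**Example 1** (DINA item). *Here $\theta_{j,\alpha}=c_j$ if $\alpha\succeq q_j$, and $\theta_{j,\alpha}=g_j$ otherwise. Constraint (2) holds when $g_j<c_j$.*

**Example 2** (Additive item with equal effects). *Take $q_j=\mathbf 1$ and $\theta_{j,\alpha}=0.2+0.6|\alpha|/K$, so that (2) holds. This item separates any two distinct comparable profiles. It does not separate profiles with the same number of attributes.*

## 3 Identifiability results

The response distribution is unchanged when the attributes are renumbered. Accordingly, write $\bar Q\sim Q$ if the two matrices differ by a permutation of columns.

**Definition 1.** *The matrix $Q$ of a restricted model $(Q,\Theta,\mathbf p)$ is identifiable if $\bar Q\sim Q$ for every restricted model $(\bar Q,\bar\Theta,\bar{\mathbf p})$ with the same $J$ and $K$ such that $\mathbb P(\bar\Theta,\bar{\mathbf p})=\mathbb P(\Theta,\mathbf p)$.*

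The competing matrix $\bar Q$ in this definition is arbitrary. The next example shows that two single-attribute items per attribute are then not enough.

**Example 3.** *Let $K=2$ and $J=4$. Let $Q$ have rows $\mathbf e_1,\mathbf e_2,\mathbf e_1,\mathbf e_2$, and let $\bar Q$ have rows $\mathbf e_1,\mathbf 1,\mathbf e_1,\mathbf 1$. The following parameters satisfy (2) for $Q$ and $\bar Q$, respectively.*

| $\alpha$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $\theta_{j,\alpha}=\bar\theta_{j,\alpha}$, $j=1,3$ | 0.3 | 0.3 | 0.7 | 0.7 |
| $\theta_{j,\alpha}$, $j=2,4$ | 0.3 | 0.7 | 0.3 | 0.7 |
| $\bar\theta_{j,\alpha}$, $j=2,4$ | 0.3 | 0.7 | 0.4 | 0.9 |
| $p_\alpha$ | 0.25 | 0.25 | 0.25 | 0.25 |
| $\bar p_\alpha$ | 0.25 | 0.25 | 0.4 | 0.1 |

*The models differ only in the last two classes, which agree on items 1 and 3. In both models these two classes have total mass $0.5$. They contribute $0.25$ to each of $\mathrm E(R_2)$ and $\mathrm E(R_4)$, and $0.145$ to $\mathrm E(R_2R_4)$. Hence the response distributions coincide, although $\bar Q\nsim Q$.*

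Xu and Shang impose two conditions, on the true model only.

**C1** The items can be numbered so that $q_k=q_{K+k}=\mathbf e_k$ for $k=1,\dots,K$.

**C2** With this numbering, any two distinct comparable profiles $\alpha,\alpha'$ satisfy $\theta_{j,\alpha}\ne\theta_{j,\alpha'}$ for some $j>2K$.

**Remark 1.** *We use C2 in the following equivalent form: any set of profiles on which the vector $(\theta_{j,\alpha}:j>2K)$ is constant is an antichain.*

**Theorem 1** (Xu and Shang, 2018). *Let $(Q,\Theta,\mathbf p)$ satisfy (2), C1 and C2, with $p_\alpha>0$ for all $\alpha$. Then $Q$ is identifiable.*

Positivity of $\mathbf p$ is part of the model definition in Xu and Shang (2018), so these are exactly their assumptions. Our proof gives their corollary at the same time, without recourse to Xu (2017).

**Corollary 1** (Xu and Shang, 2018). *Under the assumptions of Theorem 1, every restricted model with $K$ attributes and the same response distribution equals $(Q,\Theta,\mathbf p)$ after its attributes are renumbered.*

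Both follow from a statement in which the competing model has no $Q$-matrix at all.

**Proposition 1.** *Let $(Q,\Theta,\mathbf p)$ satisfy the assumptions of Theorem 1. Let $(\bar\Theta,\bar{\mathbf p})$ be any model of the form (1) with $2^K$ classes. It need not satisfy (2), and it may have zero proportions. If $\mathbb P(\bar\Theta,\bar{\mathbf p})=\mathbb P(\Theta,\mathbf p)$, then there is a bijection $\pi$ of $\{0,1\}^K$ such that*

$$
\bar p_\gamma=p_{\pi(\gamma)}\quad\text{and}\quad\bar\theta_{j,\gamma}=\theta_{j,\pi(\gamma)}\qquad\text{for all } j \text{ and }\gamma .
$$

**Remark 2.** *Conditions C1 and C2 do not imply Kruskal's condition; Gu and Xu (2019, Remark 1) make a similar observation. For that condition, one splits the items into three groups and forms, for each group, the matrix whose columns are its conditional response distributions. The Kruskal rank of a matrix is the largest $r$ such that any $r$ columns are independent, and the three Kruskal ranks must sum to at least $2\cdot2^K+2$. Each is at most $2^K$, so each must be at least 2. Thus every group must separate all pairs of profiles.*

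*Now let $K\ge2$, and take $2K$ DINA items as in C1 together with the single item of Example 2. Conditions C1 and C2 hold. The two groups without the last item each need an item for every attribute, so they use up all $2K$ DINA items. The third group then fails to separate $\mathbf e_1$ from $\mathbf e_2$. Kruskal's condition therefore fails for every such split.*

**Remark 3.** *The reconstruction of Gu (2025) does not need C2, and it distinguishes $Q$ from the other matrices in the class of models to which it applies. Example 3 shows that C1 alone cannot give identifiability in the sense of Definition 1, even when every item depends only on its required attributes.*

**Remark 4.** *Several ingredients of our proof are known. Shifting the responses by constants to obtain triangular moment matrices is the $T$-matrix technique of Xu (2017). Dividing one moment matrix by another to obtain an eigenvalue problem goes back at least to Anderson (1954); see also Leurgans, Ross, and Abel (1993). Proving uniqueness by excluding additional rank-one elements from a span is a standard strategy for tensors (Jiang and Sidiropoulos, 2004). Identifying unlabeled classes before the item structure is the approach of Fang et al. (2019). Our contribution is the antichain argument in Step 2 of the Appendix, which resolves the repeated eigenvalues that C2 permits. We know of no earlier use of it, although we have not examined the supplementary proofs of the papers cited here.*

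## 4 Discussion

The proof gives each assumption a separate role. Condition C1 supplies triangular moment matrices, and positivity of $\mathbf p$ makes their weighted product invertible. Condition C2 confines the remaining ambiguity to antichains.

Only part of constraint (2) is needed. The lower bound $\theta_{j,\mathbf 0}\le\theta_{j,\alpha}$ is never used. Proposition 1 uses (2) only for the first $2K$ items of the true model, and only through the fact that $\theta_{j,\alpha}=c_j$ exactly when $\alpha\succeq q_j$. That $c_j$ is a maximum matters only when the classes are given their attribute labels.

Under the assumptions of Theorem 1, Proposition 1 also shows that no latent class model with fewer than $2^K$ classes has the same response distribution. Such a model could be padded with classes of proportion zero, contradicting $\bar p_\gamma=p_{\pi(\gamma)}>0$. We make no claim about competitors with more than $2^K$ classes.

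## Appendix: Proofs

### A.1 Proof of Proposition 1

Number the items as in C1. Define $2^K\times2^K$ matrices $A$ and $B$, with rows indexed by $u\in\{0,1\}^K$ and columns by classes, by

$$
A_{u,\alpha}=\prod_{k:\,u_k=0}(c_k-\theta_{k,\alpha}),\qquad
B_{u,\alpha}=\prod_{k:\,u_k=0}(c_{K+k}-\theta_{K+k,\alpha}).
$$

An empty product is 1, so row $u=\mathbf 1$ consists of ones. Let $D=\operatorname{diag}(p_\alpha)$ and $\Lambda_j=\operatorname{diag}(\theta_{j,\alpha})$. Define $\bar A,\bar B,\bar D,\bar\Lambda_j$ in the same way from $(\bar\Theta,\bar{\mathbf p})$, *keeping the constants $c_j$ of the true model*. For each competing class $\gamma$, define $\pi(\gamma)\in\{0,1\}^K$ by

$$
\pi(\gamma)_k=1\iff\bar\theta_{k,\gamma}=c_k,\qquad k=1,\dots,K.
$$

By (2) and C1, the factors $c_k-\theta_{k,\alpha}$ and $c_{K+k}-\theta_{K+k,\alpha}$ each vanish exactly when $\alpha_k=1$. A product is nonzero exactly when all its factors are, so

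$$
A_{u,\alpha}\ne0\iff B_{u,\alpha}\ne0\iff u\succeq\alpha,
\qquad\quad
\bar A_{u,\gamma}\ne0\iff u\succeq\pi(\gamma). \tag{A.1}
$$

**Step 1: a change of basis.** By conditional independence, the $(u,v)$ entry of $ADB^\top$ is the expectation of

$$
\prod_{k:\,u_k=0}(c_k-R_k)\prod_{k:\,v_k=0}(c_{K+k}-R_{K+k}).
$$

Including a further factor $R_j$ with $j>2K$ gives the $(u,v)$ entry of $A\Lambda_jDB^\top$. The two models have the same response distribution, so

$$
ADB^\top=\bar A\bar D\bar B^\top,\qquad
A\Lambda_jDB^\top=\bar A\bar\Lambda_j\bar D\bar B^\top\quad(j>2K). \tag{A.2}
$$

List the elements of $\{0,1\}^K$ by increasing number of ones. By (A.1), $A$ and $B$ are then triangular with nonzero diagonal. Since all $p_\alpha>0$, the matrix $ADB^\top$ is invertible, and hence so are its square factors $\bar A$, $\bar D$ and $\bar B^\top$.

Multiplying the second identity in (A.2) on the right by the inverse of the first gives $A\Lambda_jA^{-1}=\bar A\bar\Lambda_j\bar A^{-1}$. Thus $W=A^{-1}\bar A$ satisfies $\Lambda_jW=W\bar\Lambda_j$, that is,

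$$
(\theta_{j,\alpha}-\bar\theta_{j,\gamma})\,W_{\alpha,\gamma}=0\qquad\text{for all }\alpha,\gamma\text{ and all }j>2K. \tag{A.3}
$$

**Step 2: $W$ is a permutation matrix.** Fix $\gamma$ and let $S=\{\alpha:W_{\alpha,\gamma}\ne0\}$. By (A.3), the profiles in $S$ agree on all items $j>2K$, so $S$ is an antichain by C2. From $\bar A=AW$ and (A.1),

$$
\bar A_{u,\gamma}=\sum_{\alpha\in S,\ \alpha\preceq u}A_{u,\alpha}W_{\alpha,\gamma}\qquad\text{for every }u. \tag{A.4}
$$

First take $u=\pi(\gamma)$. The left side is nonzero by (A.1), so the sum is not empty. Hence some $\alpha^*\in S$ satisfies $\alpha^*\preceq\pi(\gamma)$.

Next take any $u\in S$. Since $S$ is an antichain, the sum has the single term $A_{u,u}W_{u,\gamma}$, which is nonzero. Hence $u\succeq\pi(\gamma)$ by (A.1), and so

$$
\alpha^*\preceq\pi(\gamma)\preceq u .
$$

Both ends lie in the antichain $S$, so all three profiles are equal. This proves that $S=\{\pi(\gamma)\}$.

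Finally, $u=\mathbf 1$ in (A.4) gives $W_{\pi(\gamma),\gamma}=1$. Column $\gamma$ of $W$ is therefore the unit vector at $\pi(\gamma)$. Since $W$ is invertible, $\pi$ is a bijection.

**Step 3: reading off the parameters.** Give each competing class $\gamma$ the new label $\pi(\gamma)$. Then $W$ is the identity and $\bar A=A$, so (A.2) gives $DB^\top=\bar D\bar B^\top$. Column $\mathbf 1$ of this identity says that $\bar{\mathbf p}=\mathbf p$, and hence $\bar B=B$. The rows $\mathbf 1-\mathbf e_k$ of $\bar A=A$ and $\bar B=B$ give $\bar\theta_{j,\alpha}=\theta_{j,\alpha}$ for $j\le2K$. Equation (A.3) with $\gamma=\alpha$ gives the same for $j>2K$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Let $(\bar Q,\bar\Theta,\bar{\mathbf p})$ be a restricted model with $K$ attributes and the same response distribution, and let $\pi$ be the bijection of Proposition 1. By (2), in each model the success probability of an item is maximal exactly at the profiles that meet its requirements. Since $\bar\theta_{j,\gamma}=\theta_{j,\pi(\gamma)}$,

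$$
\gamma\succeq\bar q_j\iff\pi(\gamma)\succeq q_j\qquad\text{for all }j\text{ and }\gamma. \tag{A.5}
$$

Take $j=k\le K$, so that $q_k=\mathbf e_k$. The left side of (A.5) holds for $2^{K-|\bar q_k|}$ profiles $\gamma$, and the right side for $2^{K-1}$. Hence $\bar q_k=\mathbf e_{\sigma(k)}$ for some index $\sigma(k)$, and (A.5) becomes $\pi(\gamma)_k=\gamma_{\sigma(k)}$. If $\sigma(k)=\sigma(l)$ with $k\ne l$, then $\pi$ would never take the value $\mathbf e_k$. So $\sigma$ is a permutation, and $\pi$ simply renumbers the attributes.

In particular, $\gamma\succeq\bar q_j$ if and only if $\pi(\gamma)\succeq\pi(\bar q_j)$. By (A.5), the sets $\{\alpha:\alpha\succeq\pi(\bar q_j)\}$ and $\{\alpha:\alpha\succeq q_j\}$ coincide, and so do their least elements. Thus $\bar q_{j\sigma(k)}=q_{jk}$ for all $j$ and $k$, which proves Theorem 1. By Proposition 1, the same renumbering carries $(\bar\Theta,\bar{\mathbf p})$ to $(\Theta,\mathbf p)$, which proves Corollary 1. ∎
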